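# MAXIMIZING ALL GEOMETRIC MARGINS AT ONCE: THE PRICE OF THE ALL TOGETHER MODEL FOR PROTOTYPES IN $\ell_r$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multiobjective multiclass support vector machine maximizes the geometric margins of all pairs of $k$ classes, using one weight vector per class. We study how close it can come to the ideal point, where each pair has the margin it would have on its own. Each class is represented by one prototype, and margins are measured in the $\ell_r$ norm. For fixed $1<r<\infty$, we prove that a single linear machine attains all ideal margins within a factor $(\ln k)^{|1/2-1/r|+o(1)}$, for any prototypes in any dimension, and that the exponent is optimal. Rules based on a Mahalanobis distance can lose a factor of order $k^{|1/2-1/r|}$. For $r=1,\infty$ and unrestricted dimension, the worst-case factor jumps to order $\ln k$. Over all norms on $\mathbb R^n$ it has order $\min\{\ln k,\sqrt n\}$. The main tool is an $L^s$ estimate, after a change of density, for the transfer operator of an arbitrary Eulerian directed graph.

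**Key words:** *multiclass classification, geometric margin, multiobjective optimization, ideal point, electrical flow*

**Mathematics Subject Classification:** *62H30, 90C29, 46B85, 60J27*

## 1 Introduction

A multiclass support vector machine (SVM) can be assembled from binary machines or trained as a whole. The *one against one* method [7] gives every pair of classes its own hyperplane. The *all together* method [14] gives every class one affine function and predicts the class with the largest value. Tatsumi, Hayashida, Kawachi and Tanino [12] observed that the usual all together model need not maximize the distances from the patterns to the discriminant hyperplanes. They proposed a multiobjective model with these geometric margins as objectives; see also [13].

However, Pareto optimality does not say how large the margins are. Since $k$ affine functions must serve $k(k-1)/2$ pairs, one wants to know how much has to be given up relative to the one against one method. No bound holds for arbitrary classes, because pairwise separable classes need not be jointly separable. We therefore study one prototype per class, as in Example 2 of [12], and then pass to sufficiently tight clusters. We allow any norm, since the margin in a norm is the size of the perturbations that the classifier tolerates in that norm [10].

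For Euclidean prototypes nothing is lost. For the $\ell_r$ norm, put $\alpha=|1/2-1/r|$. The best earlier guarantee known to us comes from approximating the norm by a Euclidean one [5, 9], and loses a factor $\min\{n,k\}^\alpha$. This order cannot be improved by any Mahalanobis rule in the worst case. In this paper, we show that for $1<r<\infty$ the true worst-case loss is $\min\{n,\ln k\}^\alpha$, up to a constant depending on $r$ and a factor $(\ln\ln k)^{2\alpha}$.

By duality, the problem leads to a directed version of the transfer current matrix of an electrical network. For undirected graphs on $k$ vertices, Schild, Rao and Srivastava [11] bounded the spectral norm of its entrywise absolute value by $O(\ln^2k)$. Gurel-Gurevich, Nachmias and Sachdeva [4] improved this to $O(\ln k)$. Bounds in $\ell_r$ through mixing times appear in [8].

The entropy argument of Lemma 3.2 is, to our knowledge, the method of [4], and our $O(\ln k)$ estimate for general norms is a directed form of their result. Interpolating that estimate gives only the exponent $2\alpha$. The main work here is to reach $\alpha$. For this we combine a gradient estimate of the kind used by Benjamini, Duminil-Copin, Kozma and Yadin [1] with a change of density and a decomposition of Calderón–Zygmund type. No reversibility, expansion or doubling property is assumed.

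Section 2 states the problem and the main theorem. Section 3 reduces the multiobjective model to an operator estimate, which is proved in Section 4. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Multiclass Classification

### 2.1 All Together Model

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. Let $K=\{1,\dots,k\}$ with $k\ge3$, and let $X_p$ be the finite set of patterns of class $p$. A linear machine $(w,b)$ assigns $x$ to a class maximizing $f_p(x)=w^{p\top}x+b^p$. Put $g_{pq}=\min_{x\in X_p}(f_p(x)-f_q(x))$. The model of [12], written for this norm, is

$$
\text{(M1)}\qquad \max_{w,b}\ \Bigl(d_{pq}:=\frac{\min\{g_{pq},g_{qp}\}}{\|w^p-w^q\|_*}\Bigr)_{p<q}\qquad\text{s.t.}\quad g_{pq}\ge1,\quad p\ne q .
$$

Any machine with all $g_{pq}>0$ becomes feasible after scaling.

Unless stated otherwise, $X_p=\{x^p\}$ with distinct *prototypes* $x^p$. Adding $g_{pq}$ and $g_{qp}$ gives

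$$
2d_{pq}\|w^p-w^q\|_*\le(w^p-w^q)^\top(x^p-x^q). \tag{2.1}
$$

Hence $d_{pq}\le\|x^p-x^q\|/2$, which is the optimal binary margin. The *price* of the prototypes is the infimum of the numbers $\rho$ for which (M1) has a feasible solution with

$$
d_{pq}\ge\frac{\|x^p-x^q\|}{2\rho}\qquad\text{for all }p\ne q. \tag{2.2}
$$

Let $\rho_r(k,n)$ be the supremum of the price over $k$ prototypes in $(\mathbb R^n,\|\cdot\|_r)$. Below, $c$ and $C$ denote positive absolute constants, and $C_r$ depends only on $r$. Their values may change from line to line.

**Theorem 2.1.** *Let $\alpha=|1/2-1/r|$ and $n\ge2$.*

(a) *For $1<r<\infty$,*
$$
c\min\{n,\ln k\}^\alpha\le\rho_r(k,n)\le C_r(\ln k)^\alpha(\ln\ln k)^{2\alpha}.
$$

(b) *For $r\in\{1,\infty\}$, the lower bound in* (a) *still holds, and $\rho_r(k,n)\le C\sqrt{\ln k}\,(\ln n)^2$. Moreover,*
$$
c\ln k\le\sup_n\rho_r(k,n)\le C\ln k .
$$

(c) *The supremum of the price over all norms on $\mathbb R^n$ and all $k$ prototypes lies between $c\min\{\ln k,\sqrt n\}$ and $C\min\{\ln k,\sqrt n\}$.*

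### 2.2 Examples

**Example 1.** Let $B$ be positive definite, and suppose that $|x|_B=(x^\top Bx)^{1/2}$ satisfies $|x|_B\le\|x\|\le\rho|x|_B$. The Mahalanobis rule $w^p=Bx^p$, $b^p=-|x^p|_B^2/2$ uses the bisectors of $|\cdot|_B$, so it satisfies (2.2). Thus $\rho_2(k,n)=1$ and $\rho_r(k,n)\le n^\alpha$. By John's theorem [5], the price is at most $\sqrt n$ in every norm.

**Example 2.** Such rules can lose a power of $k$. Let $n\ge16$ be a power of two, let $e_i$ be the unit vectors, and let $h_i$ be the rows of a Hadamard matrix divided by $\sqrt n$. Take the $k=2n+1$ prototypes $0$ and $e_i\pm h_i$. The numbers $\|e_i\|_r$ and $\|h_i\|_r$ are $\beta$ and $n^\alpha\beta$ in some order. For the nonzero prototypes $x$ we have

$$
\|x\|_r\ge(n^\alpha-1)\beta,\qquad \sum_xx^\top Bx=4\operatorname{tr}B,\qquad\sum_x\|Bx\|_*\ge\frac{2\operatorname{tr}B}{\beta}.
$$

The last inequality follows from $\|B(e_i+h_i)\|_*+\|B(e_i-h_i)\|_*\ge2\max\{\|Be_i\|_*,\|Bh_i\|_*\}$. By (2.1), a machine with $w^p=Bx^p$ and $B$ positive definite can satisfy (2.2) only if $\rho\ge(n^\alpha-1)/2$, whatever its biases.

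## 3 Reduction of the Multiobjective Model

A *circulation* consists of a strongly connected directed graph $(V,E)$ without loops, with $V\subset K$ and $E\ne\emptyset$, and of weights $\lambda_e>0$ such that $\sum_q\lambda_{pq}=\sum_q\lambda_{qp}$ for every $p$. We always write $e=(p,q)$.

**Lemma 3.1.** *Let $\phi_{pq}$ be seminorms. Suppose that for every circulation there is $w:V\to\mathbb R^n$ with*
$$
\sum_{e\in E}\lambda_e\bigl\{(w^p-w^q)^\top x^p-\phi_{pq}(w^p-w^q)\bigr\}>0 .
$$
*Then some machine satisfies $f_p(x^p)-f_q(x^p)>\phi_{pq}(w^p-w^q)$ for all $p\ne q$.*

*Proof.* The functions $\Theta_{pq}=f_p(x^p)-f_q(x^p)-\phi_{pq}(w^p-w^q)$ are concave in $(w,b)$. If they cannot all be positive, the theorem of the alternative [2] gives a nonzero $\lambda\ge0$ with $\sum\lambda_{pq}\Theta_{pq}\le0$ everywhere. The coefficients of $b$ must vanish, so $\lambda$ is balanced at every vertex. Each connected component of its support is then a circulation. Taking the given $w$ on one component and $w=0$ elsewhere yields a contradiction. □

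Fix a circulation and *lengths* $a_e>0$. Define measures on $E$ and $V$ by
$$
\nu_e=\lambda_ea_e^2,\qquad\mu_z=\sum_{e\ni z}\nu_e,\qquad M=\mu(V)=2\nu(E).
$$
For a function $h$ on $V$, put
$$
(Ah)_p=\frac1{\mu_p}\sum_q\lambda_{pq}(h_p-h_q),\qquad(\partial h)_e=\frac{h_p-h_q}{a_e}.
$$
Adjoints are taken with respect to $\mu$ and $\nu$. In particular, $A^*$ is the operator $A$ of the reversed circulation.

For convex differentiable $\Phi$, let $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\Phi'(y)(x-y)$. Since $\lambda$ is balanced,
$$
\langle\Phi'(h),Ah\rangle_\mu=\sum_e\lambda_eD_\Phi(h_q,h_p). \tag{3.1}
$$
In particular, $\langle h,Ah\rangle_\mu=\frac12\|\partial h\|_{L^2}^2$. Thus the kernels of $A$ and $A^*$ consist of the constants, and we can define the *transfer operator* by
$$
Tu=\partial\psi,\qquad\text{where }A\psi=\partial^*u .
$$
It acts coordinatewise on vector-valued $u$. Its adjoint is the transfer operator of the reversed circulation. From $\frac12\|Tu\|_{L^2}^2=\langle Tu,u\rangle_\nu$ we obtain
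$$
\|Tu\|_{L^2}\le2\|u\|_{L^2}. \tag{3.2}
$$

Next, we choose the lengths. Let $P_t=e^{-tA}$, $H_t(x,z)=P_t(x,z)/\mu_z$ and $\tau(x,y)=(x-y)^2/(x+y)$. The matrices $P_t$ are stochastic, preserve $\mu$, and are positive for $t>0$. The function $\tau$ is jointly convex and positively homogeneous. Put
$$
\delta_e(t)=\sum_z\tau\bigl(P_t(p,z),P_t(q,z)\bigr),\qquad I_z(t)=\sum_e\lambda_e\tau\bigl(H_t(z,p),H_t(z,q)\bigr).
$$

**Lemma 3.2.** *We have*
$$
\int_0^\infty I_z(t)\,dt\le2\ln\frac M{\mu_z},\qquad\sum_e\lambda_e\int_0^\infty\delta_e(t)\,dt\le4\nu(E)\ln k .
$$

*Proof.* The function $h=H_t(\cdot,z)$ solves $\dot h=-Ah$, starts at $\mathbf 1_z/\mu_z$ and tends to $1/M$. For $\Phi(x)=x\ln x$ we have $D_\Phi(x,y)\ge(\sqrt x-\sqrt y)^2\ge\tau(x,y)/2$. Integrating (3.1) in time gives
$$
\int_0^\infty\sum_e\lambda_e\tau\bigl(H_t(p,z),H_t(q,z)\bigr)\,dt\le2\ln(M/\mu_z).
$$
Multiply by $\mu_z$ and use $\sum_z\mu_z\ln(M/\mu_z)\le M\ln k$ to get the second claim. The first follows from the same calculation for $H_t(z,\cdot)$, which solves $\dot h=-A^*h$. □

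Set $N=32\ln k$. We call the lengths *regular* if, for all $e$ and $z$,
$$
\int_0^\infty\delta_e(t)\,dt\le\frac{Na_e^2}4,\qquad\int_0^\infty I_z(t)\,dt\le N. \tag{3.3}
$$

**Lemma 3.3.** *Let $\varepsilon_e>0$ and $Q=\sum_e\lambda_e\varepsilon_e^2$. There are regular lengths $a_e\ge\varepsilon_e$ with $\nu(E)\le4Q$.*

*Proof.* Consider the compact convex set of $\nu$ with $\nu_e\ge\lambda_e\varepsilon_e^2+Q/k^2$ and $\nu(E)\le4Q$. Map $\nu$ to
$$
\nu'_e=\lambda_e\varepsilon_e^2+\frac Q{k^2}+\frac{4\lambda_e}N\int_0^\infty\delta_e(t)\,dt .
$$
This map is continuous, because $P_t(x,z)\to\mu_z/M$ exponentially fast, uniformly on the set. Lemma 3.2 gives $\nu'(E)\le2Q+\nu(E)/2\le4Q$. By Brouwer's theorem there is a fixed point, and it satisfies the first condition in (3.3). Since $M/\mu_z\le8k^2$, Lemma 3.2 gives the second. □

**Lemma 3.4.** *Let $|\cdot|$ be one of the two norms $\|\cdot\|_*$ and $\|\cdot\|$. Suppose that for every circulation with regular lengths,*
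$$
\int|Tu|\,d\nu\le\kappa\,\nu(E)\qquad\text{whenever }|u_e|\le1\text{ for all }e. \tag{3.4}
$$
*Then any $k$ prototypes have price at most $2\kappa$.*

*Proof.* Fix a circulation and apply Lemma 3.3 with $\varepsilon_e=\|x^p-x^q\|$. If $|\cdot|=\|\cdot\|$, apply it to the reversed circulation instead. Then (3.4) for $T^*$ and $\|\cdot\|$ gives, by duality, (3.4) for $T$ and $\|\cdot\|_*$. So the latter inequality holds in both cases.

For vectors $\xi_e$, put $u_e=\varepsilon_e\xi_e/a_e$ and solve $Aw=\partial^*u$. Pairing this equation with $p\mapsto x^p$ gives
$$
\sum_e\lambda_e(w^p-w^q)^\top x^p=\sum_e\lambda_e\varepsilon_e\,\xi_e^\top(x^p-x^q). \tag{3.5}
$$
Since $\varepsilon_e\le a_e$, every seminorm $\phi$ satisfies
$$
\sum_e\lambda_e\varepsilon_e\,\phi(w^p-w^q)\le\int\phi(Tu)\,d\nu. \tag{3.6}
$$
Choose $\xi_e$ with $\|\xi_e\|_*=1$ and $\xi_e^\top(x^p-x^q)=\varepsilon_e$. Then (3.5) equals $Q$, while (3.6) with $\phi=\|\cdot\|_*$ is at most $4\kappa Q$. For $\rho>2\kappa$, Lemma 3.1 applies with $\phi_{pq}=\|x^p-x^q\|\,\|\cdot\|_*/(2\rho)$ and gives (2.2). □

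## 4 Upper Bounds on the Price

In Subsections 4.1 and 4.2 we fix a circulation with regular lengths.

### 4.1 Estimates at Each Time Scale

For $j\in\mathbb Z$, put $t_j=2^j$ and
$$
R_j=(I+t_jA)^{-1}=\frac1{t_j}\int_0^\infty e^{-t/t_j}P_t\,dt,\qquad S_j=R_{j-2}R_{j-1}.
$$
These are commuting stochastic matrices that preserve $\mu$. They tend to the identity as $j\to-\infty$, and to averaging with respect to $\mu/M$ as $j\to\infty$. The resolvent identity reads
$$
(t_j-t_i)R_iR_j=t_jR_j-t_iR_i. \tag{4.1}
$$
It gives $S_j=2R_{j-1}-R_{j-2}$ and the entrywise inequalities
$$
S_j\le4R_j,\qquad S_jR_j\le4R_j. \tag{4.2}
$$

Define
$$
\delta_{e,j}=\sum_z\tau\bigl(S_j(p,z),S_j(q,z)\bigr)\le2,\qquad\iota_{e,j}=\frac{t_j\delta_{e,j}}{a_e^2}.
$$
We have $t_jS_j=4\int_0^\infty(e^{-2t/t_j}-e^{-4t/t_j})P_t\,dt$, and the terms in parentheses sum over $j$ to $1$. Convexity of $\tau$ and (3.3) therefore give
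$$
\sum_j\iota_{e,j}\le N. \tag{4.3}
$$
By the Cauchy–Schwarz inequality, for any function $h$ and any seminorm $|\cdot|$,
$$
|S_jh(p)-S_jh(q)|^2\le\delta_{e,j}\bigl(S_j|h|^2(p)+S_j|h|^2(q)\bigr). \tag{4.4}
$$

For a function $f$ on $E$, write $\bar f(z)=\mu_z^{-1}\sum_{e\ni z}\nu_ef_e$. Given $u$, let $A\psi=\partial^*u$ and put
$$
y_j=\sqrt{t_j}\,R_j\partial^*u,\qquad B_{e,j}=S_j|y_j|^2(p)+S_j|y_j|^2(q).
$$

**Lemma 4.1.** *Let $|\cdot|$ be a seminorm, and let $|u_e|\le1$ for all $e$. Then, pointwise,*
$$
|y_j|^2\le NR_j\overline{|u|^2},\qquad\sum_j|y_j|^2\le CN, \tag{4.5}
$$
$$
\bigl|(\partial(S_j-S_{j+1})\psi)_e\bigr|\le\sqrt{\iota_{e,j}B_{e,j}}. \tag{4.6}
$$
*Moreover, $\int|Tu|\,d\nu\le CN\nu(E)$.*

*Proof.* We have $P_t\partial^*u(z)=\sum_e\lambda_ea_eu_e(H_t(z,p)-H_t(z,q))$. The Cauchy–Schwarz inequality gives
$$
|P_t\partial^*u(z)|^2\le I_z(t)\,P_t\overline{|u|^2}(z).
$$
Insert this into $y_j=t_j^{-1/2}\int_0^\infty e^{-t/t_j}P_t\partial^*u\,dt$. The Cauchy–Schwarz inequality in $t$ and (3.3) give the first part of (4.5). Using the weights $t^{\pm1/2}$ instead gives
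$$
|y_j(z)|^2\le\sqrt\pi\int_0^\infty e^{-t/t_j}(t/t_j)^{1/2}I_z(t)\,dt .
$$
Since $\sum_je^{-t/t_j}(t/t_j)^{1/2}\le C$, the second part follows.

Next, $R_{j-2}-R_j=\frac34t_jAR_{j-2}R_j$, so $(S_j-S_{j+1})\psi=\frac34\sqrt{t_j}\,S_jy_j$. Now (4.4) gives (4.6). Summing (4.6) over all $j$ and using (4.3), we get $|(Tu)_e|^2\le N\sum_jB_{e,j}$. Finally, $\int B_{e,j}\,d\nu=\int|y_j|^2d\mu$. Hence $\int|Tu|^2d\nu\le CN^2\nu(E)$, which implies the last claim. □

Until the end of Subsection 4.2, $u$ is real-valued. Put
$$
\Gamma h(p)=\frac1{\mu_p}\sum_q\lambda_{pq}(h_p-h_q)^2,\qquad\mathcal Mf=\sup_jR_jf .
$$
Then $A(h^2)=2hAh-\Gamma h$ and $\int\Gamma h\,d\mu=\|\partial h\|_{L^2}^2$. Each $R_j$ is an average of time averages of $P_t$. Thus Hopf's maximal ergodic theorem [6] gives, for $f\ge0$,
$$
\mu\{\mathcal Mf>\beta\}\le\frac1\beta\int f\,d\mu,\qquad\|\mathcal Mf\|_{L^2}\le2\|f\|_{L^2}. \tag{4.7}
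$$

**Lemma 4.2.** *Let $|u|\le1$ and $\nu(\operatorname{supp}u)\le\omega$. There are functions $y'_j$ on $V$ such that*
$$
R_j(\psi^2)-(R_j\psi)^2\le t_j\bigl(2R_j\Gamma\psi+8|y_j'|+8\bigr), \tag{4.8}
$$
*and, for every even integer $s\ge6$,*
$$
\sum_j\int y_j^s\,d\mu\le Cs^{s/2}N^3\omega,\qquad\sum_j\int(y_j')^s\,d\mu\le Cs^sN^3\omega. \tag{4.9}
$$

*Proof.* We omit the index $j$ when it is fixed. Put $v_e=u_e\,y(q)$ and $y'=\sqrt t\,R\,\partial^*v$.

The function $h=R\psi=\psi-\sqrt t\,y$ satisfies $(I+tA)(h^2)=\psi^2-ty^2-t\Gamma h$. Therefore
$$
R(\psi^2)-h^2=tR(y^2+\Gamma h)\le tR(2\Gamma\psi+y^2+2t\Gamma y). \tag{4.10}
$$
The equation $y+tAy=\sqrt t\,\partial^*u$ gives
$$
t\Gamma y+y^2+(I+tA)(y^2)=2\sqrt t\,y\,\partial^*u .
$$
Also,
$$
(y\,\partial^*u-\partial^*v)(p)=\frac1{\mu_p}\sum_q\lambda_{pq}a_{pq}u_{pq}\bigl(y(p)-y(q)\bigr)\le\sqrt{\Gamma y(p)} .
$$
Use $2\sqrt{t\Gamma y}\le\frac12t\Gamma y+2$ and apply $R$. This yields $R(\frac12t\Gamma y+y^2)\le2y'+2$. Together with (4.10), it proves (4.8).

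For the moments, let $f$ be any function on $E$, and let $Y=\sqrt t\,R\,\partial^*f$. Pair $Y+tAY=\sqrt t\,\partial^*f$ with $Y^{s-1}$. By (3.1) with $\Phi(x)=x^s/s$,
$$
\int Y^sd\mu+t\sum_e\lambda_eD_\Phi(Y_q,Y_p)=\sqrt t\sum_e\lambda_ea_ef_e\,(Y_p^{s-1}-Y_q^{s-1}).
$$
Integrating the derivative of $(\Phi'(\cdot)-\Phi'(Y_p))^2$ from $Y_p$ to $Y_q$ shows that
$$
(Y_p^{s-1}-Y_q^{s-1})^2\le2s\,(Y_p^{s-2}+Y_q^{s-2})\,D_\Phi(Y_q,Y_p).
$$
The arithmetic–geometric mean inequality now absorbs the terms $D_\Phi$, and we obtain
$$
\int Y^sd\mu\le s\int Y^{s-2}\,\overline{f^2}\,d\mu .
$$
For $f=u$, iteration gives $\int y^sd\mu\le s^{s/2}\int y^6d\mu$. For $f=v$, the inequalities of Hölder and Jensen give
$$
\int(y')^sd\mu\le2s^{s/2}\int v^sd\nu\le2s^{s/2}\int y^sd\mu .
$$
Finally, (4.5) gives $\sum_jy_j^6\le CN^3(\mathcal M\overline{u^2})^2$. By (4.7), the integral of the right-hand side is at most $CN^3\omega$. This proves (4.9). □

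### 4.2 Estimate Based on a Stopping Scale

Adding (4.6) over all scales costs a factor $N$. To obtain $\sqrt N$, we stop the sum at a scale where the averaged energy $R_j\Gamma\psi$ is bounded, and treat all larger scales together by (4.8). The following condition ensures that few of the smaller scales matter.

We call $u$ *reduced* if $|u|\le1$ and $u_e=0$ whenever $e$ has an endpoint at which $\mathcal M\Gamma\psi\ge16$. Here $\psi$ is the solution of $A\psi=\partial^*u$ for this same $u$.

**Lemma 4.3.** *Let $u$ be reduced and $\nu(\operatorname{supp}u)\le\omega$. There is an absolute constant $C_0$ such that, for every $\Lambda\ge\ln N$,*
$$
\nu\bigl\{|Tu|>C_0\sqrt N\,\Lambda\bigr\}\le Ce^{-\Lambda}\omega .
$$

*Proof.* By rounding up, we may assume that $\Lambda$ is an even integer with $\Lambda\ge6$. Put $G_i=R_i\Gamma\psi$. By (3.2), $\int\Gamma\psi\,d\mu\le4\omega$ and $\lim_{i\to\infty}G_i\le2$.

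*Step 1: the first exceptional set.* Let $Z_1$ be the set of vertices at which $S_j(y_j^2)$ or $|y_j'|$ exceeds $2e^4\Lambda$ for some $j$. The inequalities of Markov and Jensen, together with (4.9), give
$$
\mu(Z_1)\le(2e^4\Lambda)^{-\Lambda}\sum_j\int\bigl(y_j^{2\Lambda}+(y_j')^\Lambda\bigr)d\mu\le CN^3e^{-4\Lambda}\omega\le Ce^{-\Lambda}\omega .
$$

*Step 2: the second exceptional set.* For $l\ge1$, put
$$
\theta_l=\sum_i\mathbf 1_{\{G_i>32\}}\cdot R_{i-l}\mathbf 1_{\{G_i<16\}} .
$$
Let $\Phi(0)=\Phi'(0)=0$ and $\Phi''=\mathbf 1_{[16,32]}$. Then $0\le\Phi(x)\le16x$ for $x\ge0$, and $D_\Phi(x,x')\ge128$ when $x<16$ and $x'>32$. Invariance of $\mu$, (4.1) and convexity give
$$
\begin{aligned}
\sum_{z,z'}\mu_zR_{i-l}(z,z')D_\Phi\bigl(G_i(z'),G_i(z)\bigr)&=\langle\Phi'(G_i),G_i-R_{i-l}G_i\rangle_\mu\\
&=\frac{\langle\Phi'(G_i),G_{i-l}-G_i\rangle_\mu}{2^l-1}\\
&\le\frac1{2^l-1}\int\bigl(\Phi(G_{i-l})-\Phi(G_i)\bigr)d\mu .
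\end{aligned}
$$
The sum over $i$ telescopes, and $0\le\int\Phi(G_i)\,d\mu\le64\omega$. Hence $\int\theta_l\,d\mu\le l2^{-l}\omega$. The set $Z_2=\{N\sum_{l>6\Lambda}\theta_l>1\}$ therefore has measure at most $CN2^{-3\Lambda}\omega\le Ce^{-\Lambda}\omega$.

Since $u$ is reduced, $\overline{u^2}\le\mathbf 1_{\{G_i<16\}}$ for every $i$. By (4.5) and (4.2), $S_j(y_j^2)\le4NR_j\mathbf 1_{\{G_i<16\}}$. Consequently,
$$
z\notin Z_2,\quad G_i(z)>32\quad\Longrightarrow\quad\sum_{j<i-6\Lambda}S_j(y_j^2)(z)\le4. \tag{4.11}
$$

*Step 3: the stopping scale.* The edges meeting $Z_1\cup Z_2$ have $\nu$-measure at most $\mu(Z_1\cup Z_2)$. Fix any other edge $e=(p,q)$. It remains to prove $|(Tu)_e|\le C\sqrt N\Lambda$.

Let $j_0$ be the least integer with $t_{j_0}\ge N^2a_e^2$. Let $J\ge j_0$ be the least integer with $G_J(p),G_J(q)\le32$. Then
$$
(Tu)_e=(\partial S_J\psi)_e+\sum_{j<J}\bigl(\partial(S_j-S_{j+1})\psi\bigr)_e. \tag{4.12}
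$$

Let $\Delta=S_J\psi(p)-S_J\psi(q)$, and let $W_z$ be the variance of $\psi$ under $S_J(z,\cdot)$. Apply (4.4) to $\psi$ minus the midpoint of $S_J\psi(p)$ and $S_J\psi(q)$. This gives
$$
\Delta^2\le\delta_{e,J}\,(W_p+W_q+\Delta^2/2).
$$
By (4.3), $\delta_{e,J}\le Na_e^2/t_J\le1$. By (4.2), (4.8), the choice of $J$ and $p,q\notin Z_1$, we have $W_p,W_q\le Ct_J\Lambda$. Hence
$$
|(\partial S_J\psi)_e|^2\le C\iota_{e,J}\Lambda\le CN\Lambda .
$$

*Step 4: the smaller scales.* Since $p,q\notin Z_1$, we have $B_{e,j}\le C\Lambda$ for all $j$. We split the indices $j<J$ into three groups.

The first group consists of the indices with $t_j\le a_e^2$. There $\iota_{e,j}\le2t_j/a_e^2$, so by (4.6) they contribute at most $C\sqrt\Lambda$ to (4.12).

The second group is $j_0\le j<J-1-6\Lambda$. If it is nonempty, then $J>j_0$, so some endpoint $z$ of $e$ has $G_{J-1}(z)>32$. For $x,x'>0$ we have $x'\le3x+3\tau(x,x')$, because $x'>3x$ implies $\tau(x,x')\ge x'/3$. Since $y_j^2\le N$, it follows that
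$$
B_{e,j}\le4S_j(y_j^2)(z)+3N\delta_{e,j}\le4S_j(y_j^2)(z)+3N^2a_e^2/t_j .
$$
By (4.11), the sum of $B_{e,j}$ over this group is at most $22$.

The third group consists of the remaining indices. Their number is at most $2\log_2N+6\Lambda+2\le C\Lambda$, so the sum of $B_{e,j}$ over them is at most $C\Lambda^2$.

By (4.6), (4.3) and the Cauchy–Schwarz inequality, the last two groups contribute at most $C\sqrt N\Lambda$ to (4.12). This completes the proof. □

Cutting down $u$ changes $\psi$, and hence changes the set on which $u$ must vanish. A fixed point argument resolves this circularity.

**Lemma 4.4.** *Let $|u|\le1$ and $\nu(\operatorname{supp}u)\le\omega$. Then $u$ is a finite sum of reduced functions $u^{(l)}$, $l\ge0$, with $\nu(\operatorname{supp}u^{(l)})\le2^{-l}\omega$.*

*Proof.* Let $\eta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,8]$ and to $0$ on $[16,\infty)$. For $\chi\in[0,1]^V$, put $u^\chi_e=\chi_p\chi_qu_e$, and let $A\psi^\chi=\partial^*u^\chi$. The map $\chi\mapsto\eta(\mathcal M\Gamma\psi^\chi)$ is continuous, so it has a fixed point $\chi$. For this $\chi$, the function $u^{(0)}=u^\chi$ is reduced.

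The remainder $u-u^\chi$ is bounded by $1$ and is supported on edges meeting $\{\mathcal M\Gamma\psi^\chi>8\}$. By (4.7) and (3.2), these edges have measure at most $4\omega/8$. Repeat the construction with the remainder. The process ends because $E$ is finite. □

**Theorem 4.5.** *Consider any circulation with regular lengths, and let $2\le s<\infty$. If $|u|\le1$ and $\nu(\operatorname{supp}u)\le\omega$, then*
$$
\|Tu\|_{L^s}\le Cs\bigl(\sqrt N(s+\ln N)\bigr)^{1-2/s}\omega^{1/s}. \tag{4.13}
$$
*For arbitrary real-valued $u$,*
$$
\|Tu\|_{L^s}\le C_s\bigl(\sqrt N\ln N\bigr)^{1-2/s}\|u\|_{L^s}. \tag{4.14}
$$

*Proof.* First let $u$ be reduced. Put $\Lambda=2(s+\ln N)$ and $L=C_0\sqrt N\Lambda$. By (3.2) and Lemma 4.3,
$$
\int|Tu|^sd\nu\le4\omega L^{s-2}+C\omega L^s\int_1^\infty sx^{s-1}e^{-\Lambda x}dx .
$$
Since $x^{s-1}\le e^{s(x-1)}$ and $\Lambda\ge2s$, the last integral is at most $e^{-\Lambda}$. Since $N\le e^{\Lambda/2}$, we have $L^2e^{-\Lambda}\le C$. Thus $\|Tu\|_{L^s}\le CL^{1-2/s}\omega^{1/s}$. Lemma 4.4 and $\sum_l2^{-l/s}\le Cs$ now give (4.13).

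For (4.14), we may assume $s>2$. We use the Marcinkiewicz theorem for restricted types [3, Theorem 1.4.19]. It states that if $1<s_0<s<s_1<\infty$ and $\|T\mathbf 1_F\|_{L^{s_i}}\le M_i\nu(F)^{1/s_i}$ for all $F$ and $i=0,1$, then $T$ has norm at most $C(s_0,s,s_1)M_0^{1-\theta}M_1^\theta$ on $L^s$, where $1/s=(1-\theta)/s_0+\theta/s_1$. Take $s_0=2$ and $s_1=2s$, and use (3.2) and (4.13). Then $\theta(1-1/s)=1-2/s$, which gives (4.14). □

### 4.3 Simultaneous Geometric Margins

*Proof of the upper bounds in Theorem 2.1.* Lemmas 4.1 and 3.4 bound the price by $C\ln k$ in every norm. Together with Example 1, this gives the upper bound in (c) and the last upper bound in (b).

For (a), let $s\ge2$ be the larger of $r$ and its conjugate exponent, so that $1-2/s=2\alpha$. Let $u=(u^1,\dots,u^n)$ satisfy $\|u_e\|_s\le1$. Hölder's inequality and (4.14) give
$$
\int\|Tu\|_s\,d\nu\le\nu(E)^{1-1/s}\Bigl(\sum_i\|Tu^i\|_{L^s}^s\Bigr)^{1/s}\le C_s(\sqrt N\ln N)^{2\alpha}\nu(E).
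$$
Lemma 3.4 proves the upper bound in (a).

For the remaining bound in (b), Example 1 suffices when $n<\ln k$. Otherwise, let $\|u_e\|_\infty\le1$ and $s=2+\ln n$. The first inequality above and (4.13) give
$$
\int\|Tu\|_\infty\,d\nu\le Cn^{1/s}s\sqrt N(s+\ln N)\,\nu(E)\le C\sqrt N(\ln n)^2\nu(E).
$$
Lemma 3.4 applies to both $r=1$ and $r=\infty$. □

For fixed $\rho$, the conditions (2.2) are convex in $(w,b)$. Thus Theorem 2.1 supplies thresholds that are feasible in advance for the $\varepsilon$-constraint method used in [12]. The resulting machine also behaves well away from the prototypes.

**Corollary 4.6.** *Let $(w,b)$ be feasible for the prototypes and satisfy* (2.2).

(i) *Let $0\le\eta<1$. If every pattern of each class $p$ lies within $\eta\min_{q\ne p}\|x^p-x^q\|/(2\rho)$ of $x^p$, then the machine classifies all patterns correctly, with margins $d_{pq}\ge(1-\eta)\|x^p-x^q\|/(2\rho)$.*

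(ii) *For every $x\in\mathbb R^n$, each class $p$ maximizing $f_p(x)$ satisfies $\|x-x^p\|\le(1+2\rho)\min_q\|x-x^q\|$.*

*Proof.* Moving a point by $v$ changes $f_p-f_q$ by at most $\|v\|\,\|w^p-w^q\|_*$, which gives (i). It also shows that $f_p(x)\ge f_q(x)$ implies $\|x-x^q\|\ge\|x^p-x^q\|/(2\rho)$. The triangle inequality gives (ii). □

The estimate for general seminorms has a consequence for the Euclidean model of [12] with many patterns per class.

**Theorem 4.7.** *Let the norm be Euclidean and the classes $X_p$ be finite nonempty sets. Suppose that each pair $p,q$ is separated with margin $\gamma_{pq}>0$ by a hyperplane with unit normal $\xi_{pq}$ pointing toward $X_p$. Suppose that, for some $\eta>0$, the width of every class $X_z$ in every direction $\xi_{pq}$ is at most $\eta\min_{z'\ne z}\gamma_{zz'}$. There is an absolute constant $C_1$ such that, if $\theta:=1-C_1\eta\ln k>0$, then* (M1) *has a feasible solution with $d_{pq}\ge\theta\gamma_{pq}$ for all $p\ne q$.*

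*Proof.* Choose $x^p\in X_p$ and define the seminorm
$$
\phi(v)=\max_z\frac{\max_{x,x'\in X_z}v^\top(x-x')}{\eta\min_{z'\ne z}\gamma_{zz'}} .
$$
Then $\phi(\xi_{pq})\le1$. For a circulation, use Lemma 3.3 with $\varepsilon_e=\gamma_e$, and construct $u$ and $w$ from the $\xi_e$ as in Lemma 3.4. The quantity (3.5) is at least $2Q$. By (3.2),
$$
\sum_e\lambda_e\gamma_e\|w^p-w^q\|_2\le\sqrt Q\,\|Tu\|_{L^2}\le2Q .
$$
By (3.6) and Lemma 4.1, $\sum_e\lambda_e\gamma_e\phi(w^p-w^q)\le CQ\ln k$. Hence, for large enough $C_1$, Lemma 3.1 applies with $\phi_{pq}=\gamma_{pq}(\theta\|\cdot\|_2+\eta\phi)$. Replacing $x^p$ by another pattern in $X_p$ changes $f_p-f_q$ by at most $\eta\gamma_{pq}\phi(w^p-w^q)$. Therefore $g_{pq}>\theta\gamma_{pq}\|w^p-w^q\|_2$. □

## 5 Extremal Examples

The lower bounds come from sets with two kinds of moves that have proportional average effects but very different lengths.

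### 5.1 A Product Construction

**Lemma 5.1.** *Let $Y$ be a finite subset of a normed space. Let $\mathcal P_1,\mathcal P_2$ be nonempty sets of permutations of $Y$, each closed under inversion, such that*
$$
\frac1{|\mathcal P_i|}\sum_{\pi\in\mathcal P_i}(y-\pi y)=\kappa_iy\qquad\text{for all }y\in Y,
$$
*with $\kappa_i>0$. Suppose that $\|y-\pi y\|\ge L_1>0$ for $\pi\in\mathcal P_1$, and $\|y-\pi y\|\le L_2$ for $\pi\in\mathcal P_2$. Put $\beta=1+\kappa_1/\kappa_2$. Then the prototypes $Y\times Y$, in any $\ell_r$-sum of two copies of the space, have price at least $L_1/(\beta L_2)$.*

*Proof.* For every $x=(y,y')\in Y\times Y$ and $(\pi_1,\pi_2)\in\mathcal P_1\times\mathcal P_2$, form two triples $(x,\tilde x,v)$:
$$
\begin{aligned}
\tilde x&=(\pi_1y,\pi_2y'),& v&=\beta(0,y'-\pi_2y');\\
\tilde x&=(\pi_2y,\pi_1y'),& v&=\beta(y-\pi_2y,0).
\end{aligned}
$$
For fixed $x$, the vectors $x-\tilde x-v$ sum to zero. The multiset $\mathcal E$ of all triples is invariant under $(x,\tilde x,v)\mapsto(\tilde x,x,-v)$. Hence, for every choice of weight vectors,
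$$
\sum_{\mathcal E}(w^x-w^{\tilde x})^\top(x-\tilde x)=\sum_{\mathcal E}(w^x-w^{\tilde x})^\top v. \tag{5.1}
$$
Suppose that a feasible solution satisfies (2.2), and put $W=\sum_{\mathcal E}\|w^x-w^{\tilde x}\|_*>0$. By (2.1), the left-hand side of (5.1) is at least $L_1W/\rho$. The right-hand side is at most $\beta L_2W$. □

### 5.2 Lower Bounds in Theorem 2.1

The price is always at least $1$, and adding prototypes cannot decrease it. An isometric embedding into a larger space cannot decrease it either, since restricting a functional to a subspace does not increase its norm. It therefore suffices to use the following examples with the largest admissible $m$.

**Example 3: the $\ell_r$ norms.** Let $m\ge3$, $d=m^2$ and $\zeta=e^{2\pi\mathrm i/m}$. In $\mathbb C^d=\mathbb R^{2d}$ with the real $\ell_r$ norm, take
$$
Y=\bigl\{\zeta^l\sigma:\ l\in\mathbb Z,\ \sigma\in\{-1,1\}^d\bigr\}.
$$
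The first family of moves changes the sign of one complex coordinate. It has $\kappa=2/d$, and its moves have length of order $1$. The second family multiplies by $\zeta^{\pm1}$. It has $\kappa=2\sin^2(\pi/m)\in[8/d,2\pi^2/d]$, and its moves have length of order $d^{1/r-1/2}$.

Take the second family as $\mathcal P_1$ if $r\le2$, and the first as $\mathcal P_1$ otherwise. Lemma 5.1 gives price at least $cd^\alpha$, with at most $8^d$ prototypes in dimension $4d$. This proves $\rho_r(k,n)\ge c\min\{n,\ln k\}^\alpha$ for $1\le r\le\infty$.

**Example 4: general norms.** Let $Y$ consist of the matrices $\sigma\sigma'^\top$ with $\sigma,\sigma'\in\{-1,1\}^m$, and use the norm $\|y\|=\sum_j\max_i|y_{ij}|$. Let $\mathcal P_1$ change the sign of a row, and let $\mathcal P_2$ change the sign of a column. Then $\kappa_1=\kappa_2=2/m$, $L_1=2m$ and $L_2=2$.

In the $\ell_\infty$-sum, Lemma 5.1 gives price at least $m/2$, with at most $16^m$ prototypes in dimension $2m^2$. This proves the lower bound in (c). The norm is polyhedral, so it embeds isometrically into a finite-dimensional $\ell_\infty$. Hence $\sup_n\rho_\infty(k,n)\ge c\ln k$.

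**Example 5: the $\ell_1$ norm.** Regard the triples of Example 4 as arcs from $x$ to $\tilde x$, and restrict $\mathcal E$ to one connected component. Identity (5.1) still holds. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal E}$ onto the vectors of the form $(h(x)-h(\tilde x))_{\mathcal E}$. Then (5.1) says that $x-\tilde x=\sum_f\Pi_{ef}v_f$ for each arc $e$. Therefore $\sum_f|\Pi_{ef}|\ge m/2$.

Choose new prototypes in $\mathbb R^{\mathcal E}$ whose difference along $e$ is the $e$th row of $\Pi$. This is possible because every column of $\Pi$ is a vector of differences. The new prototypes are distinct, since the linear map sending the $f$th unit vector to $v_f$ takes their differences to the old differences. They satisfy (5.1) with $v_e$ replaced by the $e$th unit vector.

The last step of Lemma 5.1 now gives price at least $m/2$ in $\ell_1$. Hence $\sup_n\rho_1(k,n)\ge c\ln k$, and the proof of Theorem 2.1 is complete. □

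## 6 Conclusion

We have measured how far the multiobjective SVM can be from its ideal point when each class has one prototype. For fixed $1<r<\infty$, the worst-case price over all dimensions is $(\ln k)^{|1/2-1/r|+o(1)}$, whereas Mahalanobis rules can lose a power of $k$. At $r=1$ and $r=\infty$, the exponent of $\ln k$ jumps from its limiting value $1/2$ to $1$. The guarantees extend to sufficiently tight clusters, and the same machines are approximate nearest neighbor rules on the whole space.

Two gaps remain. We do not know whether the factor $(\ln\ln k)^{2\alpha}$ in Theorem 2.1(a) can be removed, and we have not determined the exact dependence on $n$ for $r=1,\infty$.
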